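\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}
\theoremstyle{plain}
\newtheorem*{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title[Perturbed Backtracking GD on Banach spaces]{Perturbed Backtracking Gradient Descent avoids saddle points on every separable Banach space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
A theorem of Truong asserts that Local Backtracking gradient descent, on a reflexive Banach space identified with its dual, generically does not converge weakly to a saddle point. We give two polynomial counterexamples, one on a Hilbert space and one on $\R^3$. We prove a stronger conclusion, on every separable Banach space, for a random perturbation of the method. The noise is an arbitrarily small fraction of the step, and Armijo's condition holds at every iteration.

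{\bf Theorem.} Let $X$ be a separable Banach space and let $f:X\to\R$ be $C^2$, with Hessian bounded on bounded sets. Start Perturbed Backtracking GD at any non-critical point. Almost surely:

1) Every {\bf strong} cluster point is a critical point with non-negative Hessian.

2) The same is true of every {\bf weak} cluster point, if $\nabla^2f$ is uniformly continuous on bounded sets and $f$ satisfies Truong's Condition C and its second order analogue.

The second order condition cannot be omitted. We need no reflexivity, regularity of the norm, spectral gap, generic choice of hyper-parameters, or convergence of the iterates.
\end{abstract}
\maketitle

A minimisation method should approach critical points, and it should stay away from those at which the cost function curves downwards. For a $C^2$ function $f$ on a real Banach space $X$, we write $\nabla f(x)\in X^*$ for the derivative and regard $\nabla^2f(x)$ as a symmetric bilinear form. A critical point $z$ is a {\it generalised saddle point} if $\nabla^2f(z)(v,v)<0$ for some $v\in X$.

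On Euclidean spaces much is known. Gradient Descent (GD) with a small constant learning rate converges to such a point only from a null set of initial points \cite{LSJR,PP}. Versions for variable learning rates are due to Truong \cite{T1} and to Mu\c{s}at and Boumal \cite{MB1,MB2}; the paper \cite{MB1} treats a stabilised Armijo line search. Results for stochastic methods go back to Pemantle \cite{Pem}, and Qiu, Ma, Milzarek and Zhang \cite{QMMZ} have recently allowed noise which vanishes at critical points, with a random initial point and vanishing learning rates. These results mainly concern limits of convergent sequences. Cluster points are the subject of \cite[Conjecture 5.1]{TN}, and are treated in \cite{T1} when the saddle point is isolated. The work closest to ours is Truong's paper \cite{T2}, which studies the following method in infinite dimensions.

{\bf Local Backtracking GD:} Let $r,L:X\to(0,\infty)$ be such that $\nabla f$ is $L(x)$-Lipschitz on the open ball $B(x,r(x))$. Given $0<\alpha,\beta<1$ and $\delta_0>0$, the learning rate at $x$ is the largest $\delta\in\{\beta^j\delta_0:j\ge0\}$ with $\delta<\alpha/L(x)$ and $\delta\|\nabla f(x)\|<r(x)$. The next point is $x-\delta\nabla f(x)$.

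As in \cite{T2}, we always assume that $\nabla^2f$ is bounded on bounded sets. We take $r,L$ to be Borel, with $1/r$ and $L$ bounded on bounded sets, for instance $r(x)=1+\|x\|$ and $L(x)=1+\sup_{B(x,r(x))}\|\nabla^2f\|$. A cluster point, weak or strong, means the limit of a subsequence. To identify weak cluster points, \cite{T2} introduces the following hypothesis.

{\bf Condition C.} If $x_n\to x$ weakly and $\|\nabla f(x_n)\|\to0$, then $\nabla f(x)=0$.

The main theorem of \cite{T2} assumes Condition C, reflexivity, and an identification of $X$ with $X^*$. Its parts 4 and 5 assert that, if there are countably many saddle points or $X$ is separable, then for generic $\alpha,\beta,\delta_0,x_0$ the iterates do not converge weakly to a saddle point. Saddle avoidance without the identification is left open there (Remarks 1 and 5). Any improvement has to deal with two obstacles, each of which contradicts the assertion as stated.

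The first obstacle is that Condition C says nothing about the Hessian at a weak limit. Let $X=\R\times L^2(0,1)$ and $(Dy)(t)=ty(t)$, so that $D$ has no eigenvectors. Put
\[
f(s,y)=\tfrac12s^2+\tfrac14(\|y\|^2-1)^2+\tfrac12\|y\|^2\la Dy,y\ra .
\]
Its gradient is $\big(s,(\|y\|^2-1+\la Dy,y\ra)y+\|y\|^2Dy\big)$. Suppose that $(s_n,y_n)\to(s,y)$ weakly and the gradients tend to $0$. Along a subsequence, $\|y_n\|^2\to\rho$ and $\la Dy_n,y_n\ra\to\tau$. Then $s=0$ and $(\rho-1+\tau)y+\rho Dy=0$. If $y\ne0$, then $\rho>0$ and $y$ is an eigenvector of $D$, so in fact $y=0$. Thus Condition C holds and the origin is the only critical point. It is a non-degenerate saddle point, with Hessian $\mathrm{diag}(1,-I)$. The sublevel sets are bounded, so every sequence along which $f$ decreases and $\nabla f\to0$ converges weakly to this saddle point. This includes Local Backtracking GD for {\it all} hyper-parameters and {\it all} initial points.

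Thus no such descent method can succeed without a further hypothesis on $f$. We use the second order analogue of Condition C.

{\bf Condition C$_2$.} If $x_n\to x$ weakly, $\|\nabla f(x_n)\|\to0$, and $\liminf_n\nabla^2f(x_n)(v,v)\ge0$ for every $v\in X$, then $\nabla^2f(x)(v,v)\ge0$ for every $v\in X$.

All the examples of Condition C in \cite{T2} satisfy Condition C$_2$ when they are $C^2$. This is clear for quadratic and for convex functions. In finite dimensions, and for Browder's class $(S)_+$ \cite{Br}, the sequences in question converge strongly.

Both conditions also hold if $x\mapsto\la\nabla f(x),v\ra$ is weakly sequentially continuous for each $v$, and $\nabla^2f$ is uniformly continuous on bounded sets. Indeed, $\la\nabla f(x+tv)-\nabla f(x),v\ra/t$ then tends to $\nabla^2f(x)(v,v)$ uniformly on bounded sets as $t\to0$, so the limit is weakly sequentially continuous in $x$. An example is
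\[
f(w)=\int_{\R^3}\Big(\tfrac12|\nabla w|^2+\sum_{j=2}^6a_j(x)w^j\Big)dx,\qquad w\in H^1(\R^3),\quad a_j\in L^\infty .
\]
This is a continuous polynomial, and weak convergence of $w_n$ in $H^1$ gives weak convergence of $w_n^{j-1}$ in $L^{j/(j-1)}$, by the local Rellich theorem. The domain is unbounded and the critical exponent is allowed, so the Palais--Smale condition may fail.

The second obstacle lies in the method. On $\R^3$, where both conditions are automatic, the jumps of the learning rate can steer Local Backtracking GD into a saddle point for an open set of $(\alpha,\beta,\delta_0,x_0)$; see Remark 1. We therefore move the randomness from the initial data into the steps, using noise proportional to the gradient (relative noise, in the sense of Polyak \cite{Pol}).

{\bf Perturbed Backtracking GD:} Let $X$ be separable and $0<\eps<1/5$. Fix a Borel map $u$ from $X^*$ to the closed unit ball of $X$ such that
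\begin{equation}\label{u}
\la g,u(g)\ra\ge\|g\|-\eps\min\{\|g\|,\|g\|^2\}.
\end{equation}
One always exists: take the first suitable term of a dense sequence in the ball. If $J:X^*\to X$ is a Borel selection of the normalized duality mapping, one can take $u(g)=J(g)/\|g\|$ and $u(0)=0$.

Let $(N_n,\xi_n)$, $n\ge0$, be independent copies of a pair $(N,\xi)$ of independent random variables. Here $N$ is a positive integer with unbounded support, and the support of $\xi$ is the closed unit ball of $X$. For a non-critical point $x$ and a trial rate $\delta$, put $\ell=\delta\|\nabla f(x)\|$ and define the trial point $\Phi$ by
\begin{equation}\tag{B}
y_0=x+\eps\ell\xi,\qquad y_{j+1}=y_j-\frac{\ell}{N}u(\nabla f(y_j)),\qquad \Phi=y_N .
\end{equation}
If $X$ is a Hilbert space, we also allow the simpler version
\begin{equation}\tag{H}
\Phi=x-\delta\nabla f(x)+\eps\ell\xi .
\end{equation}
The point $x_{n+1}$ is $\Phi$ for the data $(x_n,N_n,\xi_n)$ and the rate $\hat\delta_n$. This rate is the largest $\delta\in\{\beta^j\delta_0:j\ge0\}$ which passes one of the following tests, fixed in advance.

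{\it Local test} (any $0<\alpha<1$, with $\eps\le(1-\alpha)/8$): $\delta<\alpha/L(x_n)$ and $(1+\eps)\delta\|\nabla f(x_n)\|<r(x_n)$.

{\it Armijo test} (any $a$ with $(1+\eps)/2<a<1-2\eps$): $\nabla f(\Phi)\ne0$ and $f(\Phi)\le f(x_n)-a\delta\|\nabla f(x_n)\|^2$.

The second test needs no knowledge of $r$ or $L$. The event $(N,\xi)=(1,0)$ may be given probability as close to $1$ as desired. On this event, with $u$ obtained from $J$, (B) is the step $x-\delta J(\nabla f(x))$ proposed in \cite[Remark 5]{T2}.

Here is our main result. Parts 1 to 3 follow the standard arguments of \cite{TN,T2}; the new content is in parts 4 and 5.

\begin{theorem}
Let $X$ be a separable Banach space, and let $f:X\to\R$ be a $C^2$ function whose Hessian is bounded on bounded sets. Let $0<\beta<1$, $\delta_0>0$ and the non-critical point $x_0$ be arbitrary. Construct $\{x_n\}$ by Perturbed Backtracking GD, with either test.

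1) Along every bounded subsequence, $\|\nabla f(x_n)\|\to0$. Thus strong cluster points are critical, and under Condition C so are weak cluster points.

2) Either $f(x_n)\to-\infty$ or $\sum_n\|x_{n+1}-x_n\|^2<\infty$.

3) Let $X$ be reflexive and assume Condition C. If $\{x_n\}$ is bounded, its weak cluster points form a non-empty, weakly compact, weakly connected subset of the critical set $\mathcal C$. If $f$ is of class $(S)_+$, then $\{x_n\}$ is bounded as soon as one weak cluster point lies in a bounded weak component of $\mathcal C$.

4) Almost surely, no {\bf strong} cluster point of $\{x_n\}$ is a generalised saddle point.

5) Assume that $\nabla^2f$ is uniformly continuous on bounded sets. Almost surely, every bounded subsequence satisfies
\[
\liminf_{j\to\infty}\nabla^2f(x_{n_j})(v,v)\ge0\qquad\text{for all }v\in X.
\]
Hence, under Conditions C and C$_2$, almost surely every {\bf weak} cluster point is a critical point which is not a generalised saddle point.
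\end{theorem}

\begin{proof}
Write $h(x)=\|\nabla f(x)\|$, $h_n=h(x_n)$ and $\ell_n=\hat\delta_nh_n$. Note that $f$ and $\nabla f$ are bounded on bounded sets.

A trial step from $x$ is a polygonal path of length at most $(1+\eps)\ell$. Suppose that $\nabla f$ is $L$-Lipschitz on the closed ball of this radius about $x$. In version (B) we have $f(y_0)\le f(x)+\eps\ell h(x)+L\eps^2\ell^2/2$ and, by \eqref{u},
\[
f(y_{j+1})\le f(y_j)-\frac\ell N\Big[(1-\eps)h(x)-L\ell\Big(\eps+\frac jN\Big)\Big]+\frac{L\ell^2}{2N^2}.
\]
Summing gives the first inequality below, and the Lipschitz bound gives the second:
\begin{align*}
f(x)-f(\Phi)&\ge\big[1-2\eps-\tfrac12(1+\eps)^2\delta L\big]\delta h(x)^2,\\
h(\Phi)&\ge[1-(1+\eps)\delta L]h(x).
\end{align*}
Both hold for (H) as well. For the Local test put $a=1-2\eps-(1+\eps)^2\alpha/2$. Then $2a-(1+\eps)>1-\alpha-8\eps\ge0$, and also $(1+\eps)\alpha<1$. The Armijo test is passed by all small $\delta$, uniformly in $N$, $\xi$ and $x$ in a bounded set. In both cases, therefore, no $x_n$ is critical, $\hat\delta_n$ has a deterministic positive lower bound while $x_n$ is in a given bounded set, and
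\begin{equation}\label{dec}
f(x_n)-f(x_{n+1})\ge a\ell_nh_n,\qquad\|x_{n+1}-x_n\|\le(1+\eps)\ell_n .
\end{equation}
We define $b\in(0,1/2)$ by $2a=(1+\eps)(1+2b)$.

\medskip
1) and 2) If the decreasing sequence $f(x_n)$ is bounded below, then $\sum\hat\delta_nh_n^2<\infty$ by \eqref{dec}. Since $\|x_{n+1}-x_n\|^2\le4\delta_0\hat\delta_nh_n^2$, this proves 2). If there is a bounded subsequence, then $f(x_n)$ is bounded below and $\hat\delta_n$ is bounded away from $0$ along that subsequence. This proves 1).

\medskip
3) On a closed ball the weak topology is compact, and is given by the metric $d(x,y)=\sum_{i\ge1}2^{-i}|\la g_i,x-y\ra|\le\|x-y\|$, where $\{g_i\}$ is dense in the unit ball of $X^*$. In a compact metric space, a sequence with $d(x_n,x_{n+1})\to0$ has a non-empty, compact, connected cluster set \cite{AA}. This gives the first assertion.

For class $(S)_+$, every bounded sequence with $\nabla f\to0$ has a strongly convergent subsequence. Let $z$ be a weak, hence strong, cluster point in a bounded component $A$, and take $R>\sup_A\|x\|$. The set $\mathcal K=\mathcal C\cap\{\|x\|\le R\}$ is strongly compact. The strong component of $z$ in $\mathcal K$ lies in $A$, and so misses the sphere of radius $R$. Hence some relatively open and closed $\mathcal K_0\subset\mathcal K$ contains $z$ and misses that sphere. For small $\rho>0$, the shell $\{\rho\le\mathrm{dist}(x,\mathcal K_0)\le2\rho\}$ contains no critical point. If $\{x_n\}$ were unbounded, by 2) it would visit this shell infinitely often, and by 1) it would have a critical strong cluster point there. This is a contradiction.

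\medskip
4) and 5) The map $u$ may be discontinuous, so invariant manifold theory is not available. We show instead that, in a region of negative curvature, $\log h_n$ has positive drift along suitable stopping times. This is in the spirit of the Lyapunov exponent argument of Chen, Li and Lu \cite{CLL} for random coordinate descent on Euclidean space, but here there is no linearised system. Steps 2 to 4 take its place.

Fix a closed ball $S$ centred at $0$, a vector $v$ with $\|v\|\le1$, and $\lambda>0$. Let $\Lambda$ bound $\|\nabla^2f\|$ on $S$, let $\delta_*>0$ bound the learning rates from below on $S$, and put $\Gamma=1+2\Lambda\delta_0$. Constants may depend on these data, on $f$ and on the method.

For $\omega>0$, call $x$ an {\it $\omega$-site} if $0<h(x)\le\omega$, $\nabla^2f(x)(v,v)\le-\lambda$, and every $y$ with $\|y-x\|\le h(x)/\omega$ satisfies
\[
y\in S,\qquad\|\nabla^2f(y)-\nabla^2f(x)\|\le\omega .
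\]
This requirement becomes stronger as $\omega$ decreases. A {\it run} is the sequence produced from some starting point by some values of the inputs $(N_k,\xi_k)$. Since $\{x_n\}$ is a time-homogeneous Markov chain, we number every run from $0$.

\medskip
{\bf Step 1: Estimates near a site.} Put
\[
s_n=\sum_{k<n}\ell_k,\qquad m_n=\frac1{s_n}\sum_{k<n}\ell_kh_k .
\]
{\it Given $T$, for all small $\omega$ the first $T$ steps of every run from an $\omega$-site stay within distance $h_0/\omega$ of it, and}
\begin{align}
bh_k\le h_{k+1}&\le\Gamma h_k&&(0\le k<T),\label{ratio}\\
h_n&\ge(1+2b)m_n-h_0-\omega s_n&&(1\le n\le T).\label{mean}
\end{align}

By induction, step $k$ stays within $2\delta_0\Gamma^kh_0$ of $x_k$. This gives the first assertion and the upper bound in \eqref{ratio}. For $x,y$ in the ball, put $\phi(t)=f(x+t(y-x))$. Then
\[
\phi(1)-\phi(0)-\tfrac12(\phi'(0)+\phi'(1))=\int_0^1(\tfrac12-t)\phi''(t)\,dt .
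\]
Subtracting the constant $\nabla^2f(x_0)(y-x,y-x)$ from $\phi''$ does not change the integral. Therefore
\[
2(f(x)-f(y))\le(h(x)+h(y))\|y-x\|+\tfrac\omega2\|y-x\|^2 .
\]
By \eqref{dec}, $f(x_0)-f(x_n)\ge as_nm_n$ and $\|x_n-x_0\|\le(1+\eps)s_n$, which gives \eqref{mean}. The same argument for $x_k,x_{k+1}$ gives $h_{k+1}\ge(2b-\omega\delta_0)h_k\ge bh_k$.

\medskip
{\bf Step 2: Steepest descent for a quadratic function.} Let $E$ be any Banach space and $q$ a continuous quadratic polynomial on $E$, with derivative $G$ and constant Hessian $H$. Put $\bar h=\|G\|$. We have
\begin{equation}\label{trap}
2(q(y)-q(x))=\la G(x)+G(y),y-x\ra .
\end{equation}
A {\it steepest arc} is a $1$-Lipschitz curve $c$ such that
\[
q(c(s))-q(c(t))=\int_s^t\bar h(c(\tau))\,d\tau\qquad(s\le t).
\]
These are curves of maximal slope \cite{AGS}, parametrised by length. A concatenation of steepest arcs is a steepest arc. We need two properties.

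(a) {\it The function $\varphi=\bar h\circ c$ is convex.} By \eqref{trap}, $\int_s^t\varphi\le(t-s)(\varphi(s)+\varphi(t))/2$ for all $s<t$. If the continuous function $\varphi$ rose above one of its chords, this would fail on a maximal subinterval where it does so.

(b) {\it For two steepest arcs $c,\tilde c$ on the same interval, $H(c-\tilde c,c-\tilde c)$ is non-increasing.} Let $d,\tilde d$ be their increments on $[s,s+t]$. Locally uniformly in $s$,
\[
\la G(c(s)),d\ra=-t\bar h(c(s))+O(t^2)\le\la G(c(s)),\tilde d\ra+O(t^2).
\]
Adding the symmetric inequality gives $H(c(s)-\tilde c(s),d-\tilde d)\le O(t^2)$. So the increment of $H(c-\tilde c,c-\tilde c)$ on $[s,s+t]$ is at most $O(t^2)$, and (b) follows by subdivision.

Now suppose that $v\in E$, $\|v\|\le1$ and $H(v,v)\le-\lambda$. An {\it ideal run} of a word $\sigma=(\sigma_k)$, with $\sigma_k\in\{0,1\}$, consists of points $z_k$ with $z_0=0$, positive numbers $l_k\ge\delta_*\bar h(z_k)$, and steepest arcs $c_k:[0,l_k]\to E$ from $z_k+\eps l_k\sigma_kv$ to $z_{k+1}$. With $\varphi_k=\bar h\circ c_k$, put
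\[
\bar e_k=\frac2{l_k}\Big(\bar h(z_{k+1})-\frac{q(c_k(0))-q(z_{k+1})}{l_k}\Big)=\frac2{l_k^2}\int_0^{l_k}s\varphi_k'(s)\,ds .
\]
This is an average of $\varphi_k'$, so (a) gives
\begin{equation}\label{slope}
\varphi_k'(0+)\le\bar e_k\le\varphi_k'(l_k-).
\end{equation}

{\bf Claim.} {\it Given ideal runs of the three infinite words}
\begin{equation}\label{words}
(1,1,1,\ldots),\qquad(1,0,0,\ldots),\qquad(0,0,0,\ldots),
\end{equation}
{\it at least one of them has $\bar e_k>0$ for some $k$.}

Suppose that all $\bar e_k\le0$. We first use the first run to find a critical point of $q$. Put $d=z_{k+1}-c_k(0)$, so that $\|d\|\le l_k$. By \eqref{trap} and $\bar e_k\le0$,
\[
\la G(z_k)+G(z_{k+1}),d\ra+\eps l_kH(v,d)\le-2l_k\bar h(z_{k+1}).
\]
Hence $\eps H(v,d)\le\bar h(z_k)-\bar h(z_{k+1})$. The function $\psi(z)=\bar h(z)+\eps\la G(z),v\ra$ is non-negative, and $z_{k+1}-z_k=\eps l_kv+d$, so
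\[
\psi(z_{k+1})-\psi(z_k)\le\eps^2l_kH(v,v)\le-\lambda\eps^2l_k .
\]
Thus $\sum l_k<\infty$, and $z_k$ converges to some $z_*$. Since $\bar h(z_k)\le l_k/\delta_*$, we get $G(z_*)=0$.

In each of the other two runs the arcs join into one steepest arc $c$. By (a) and \eqref{slope}, $\varphi=\bar h\circ c$ is non-increasing. If the total length is finite, then $c$ ends at a critical point as above, and we extend it by a constant to a steepest arc on $[0,\infty)$. For $d=c(s)-c(0)$ we have
\begin{gather*}
|\la G(c(0)),d\ra|=|\la G(c(s))-G(c(0)),c(0)-z_*\ra|\le2\varphi(0)\|c(0)-z_*\|,\\
|\la G(c(s)),d\ra|\le s\varphi(s)\le\int_0^s\varphi .
\end{gather*}
So \eqref{trap} gives $\int_0^\infty\varphi\le2\varphi(0)\|c(0)-z_*\|$. As $\varphi$ is monotone, $s\varphi(s)\to0$.

Finally we compare these two arcs $c,\tilde c$, which start at $\eps l_0v$ and $0$. (The comparison of two trajectories separated along a negative direction is used on Euclidean space in \cite{Jin}.) By (b),
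\[
\lambda\eps^2l_0^2\le|\la G(c(s))-G(\tilde c(s)),c(s)-\tilde c(s)\ra|\le(\varphi(s)+\tilde\varphi(s))(2s+\eps l_0).
\]
The right side tends to $0$ as $s\to\infty$. This contradiction proves the Claim.

\medskip
{\bf Step 3: The gradient grows with positive probability.} {\it For each $M>0$ there are $T\ge2$ and $p,\omega_0>0$ such that, from every $\omega_0$-site, the event}
\[
\mathcal A=\Big\{\max_{k<T}h_k\ge MTh_0\Big\}
\]
{\it has probability at least $p$.}

Say that step $k$ {\it follows} the letter $\sigma_k$ with accuracy $\omega$ if $N_k\ge1/\omega$ and $\|\xi_k-\sigma_kv\|\le\omega$. If the letter is determined by the past, this has conditional probability at least some constant $\pi(\omega)>0$.

{\it Version} (H). Regard $H=\nabla^2f(x_0)$ as a self-adjoint operator, and let $P$ be its spectral projection for $(-\infty,-\lambda/2]$. From $\la Hv,v\ra\le-\lambda$ we get $\|PHv\|\ge\lambda/2$. If a run from an $\omega$-site follows $\sigma$ for $T$ steps with small accuracy $\omega$, then by Step 1 the gradients $g_k=\nabla f(x_k)$ satisfy
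\[
g_{k+1}=(I-\hat\delta_kH)g_k+\eps\ell_k\sigma_kHv+O_T(\omega h_0).
\]
Put $\theta=\eps\delta_*\lambda/(4\Gamma)$. Take $\sigma_0=0$ if $\|Pg_0\|\ge\theta h_0$, and $\sigma_0=1$ otherwise. In both cases $\|Pg_1\|\ge\theta h_0-O(\omega h_0)$. With all later letters $0$,
\[
h_{T-1}\ge\theta(1+\delta_*\lambda/2)^{T-2}h_0-O_T(\omega h_0).
\]
Choose $T$ large, then $\omega_0$ small, and put $p=\pi(\omega_0)^T$.

{\it Version} (B). We first show that limits of runs are ideal runs. Let $x^i$ be $\omega_i$-sites with $\omega_i\to0$, and put $\gamma_i=h(x^i)$. Fix a free ultrafilter $\mathcal U$ on the positive integers. Let $E$ be the ultrapower of $X$ \cite{Hei}: the Banach space of bounded sequences $w=(w^i)$ with norm $\lim_{\mathcal U}\|w^i\|$, modulo those of norm zero. By Taylor's formula and the definition of a site,
\begin{align*}
q(w)&:=\lim_{\mathcal U}\gamma_i^{-2}\big(f(x^i+\gamma_iw^i)-f(x^i)\big)\\
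&=\lim_{\mathcal U}\big(\gamma_i^{-1}\la\nabla f(x^i),w^i\ra+\tfrac12\nabla^2f(x^i)(w^i,w^i)\big)
\end{align*}
is a continuous quadratic polynomial on $E$. Its derivative is given by $\la G(w),\tilde w\ra=\lim_{\mathcal U}\gamma_i^{-1}\la\nabla f(x^i+\gamma_iw^i),\tilde w^i\ra$. Choosing almost norming unit vectors $\tilde w^i$ gives
\[
\bar h(w)=\lim_{\mathcal U}\gamma_i^{-1}h(x^i+\gamma_iw^i).
\]
The constant sequence $v$ satisfies $H(v,v)\le-\lambda$. Note that $E$ and $q$ depend only on the sites.

Fix a finite or infinite word $\sigma$. Take a run $\{x^i_k\}$ from each $x^i$, such that for each position $k$ in the word and all large $i$, step $k$ follows $\sigma_k$ with accuracy $\omega_i$. By Step 1 we can define
\[
z_k=\big((x_k^i-x^i)/\gamma_i\big)_i\in E,\qquad l_k=\lim_{\mathcal U}\ell_k^i/\gamma_i,
\]
and we have $\bar h(z_k)\ge b^k$ and $l_k\ge\delta_*\bar h(z_k)>0$. Let $Y^i:[0,1]\to X$ be the polygon of step $k$, with $Y^i(j/N)=y_j$. It is $\ell_k^i$-Lipschitz. On each of its edges $\nabla f$ varies by at most $\Lambda\omega_i\ell_k^i=o(\gamma_i)$, and the error term in \eqref{u} is $O(\gamma_i^2)=o(\gamma_i)$. So, uniformly in $t$ away from the vertices,
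\[
\frac{d}{dt}f(Y^i(t))=-\ell_k^i\,h(Y^i(t))+o(\gamma_i^2).
\]
The functions $h\circ Y^i/\gamma_i$ are uniformly bounded and uniformly Lipschitz, and hence converge uniformly along $\mathcal U$. Integrating, we find that
\[
c_k(s)=\big((Y^i(s/l_k)-x^i)/\gamma_i\big)_i
\]
is a steepest arc from $z_k+\eps l_k\sigma_kv$ to $z_{k+1}$. We have obtained an ideal run of $\sigma$. Its $\bar e_k$ is the limit along $\mathcal U$ of the quantities
\[
e_k=\frac2{\ell_k}\Big(h_{k+1}-\frac{f(x_k+\eps\ell_k\xi_k)-f(x_{k+1})}{\ell_k}\Big)
\]
of the actual runs. We draw two consequences.

(i) {\it There are $T_1$ and $\mu,\omega_1>0$ with this property: for each $\omega_1$-site one can choose a word in \eqref{words} such that every run from that site which follows it with accuracy $\omega_1$ for $T_1$ steps has $e_k>\mu$ for some $k<T_1$.}

Otherwise, for each $i$ there is a $(1/i)$-site with three runs which follow the three words with accuracy $1/i$ for $i$ steps, and have $e_k\le1/i$ for all $k<i$. Their limits contradict the Claim.

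Choose $T_2\ge1$ so that $b^{T_1}(1+\mu\delta_*)^{T_2}>MT$, where $T=T_1+T_2+1$.

(ii) {\it For small $\omega_0\le\omega_1$ the following holds. Let a run from an $\omega_0$-site follow a word with accuracy $\omega_0$ for $T$ steps. If for some $k<T_1$ we have $e_k>\mu$ and $\sigma_j=0$ for all $j>k$, then $h_{k+1+T_2}\ge MTh_0$.}

Otherwise take counterexamples with $\omega_0\to0$, all with the same $k$ and the same word, and pass to the limit. The arcs $c_k,\ldots,c_{k+T_2}$ join into one steepest arc, and $\bar e_k\ge\mu$. By (a) and \eqref{slope}, $\bar h$ has slope at least $\mu$ along this arc after $z_{k+1}$. Hence $\bar h(z_{j+1})\ge(1+\mu\delta_*)\bar h(z_j)$ for $k<j\le k+T_2$. This gives $\bar h(z_{k+1+T_2})>MT$, a contradiction.

Given an $\omega_0$-site, prescribe the letters of the word in (i) up to and including the first step with $e_k>\mu$, and the letter $0$ afterwards. Each letter is determined by the past. With probability at least $p=\pi(\omega_0)^T$, the first $T$ steps follow this prescription with accuracy $\omega_0$. Then $\mathcal A$ occurs, by (i) and (ii).

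\medskip
{\bf Step 4: After $\mathcal A$, the growth continues for all inputs.} Apply Step 3 with $M=2\delta_0/(b\delta_*)$, which fixes $T,p,\omega_0$. Choose $K>\Gamma^T$, and then $T'>T$, such that
\begin{equation}\label{K}
pK\ge2,\qquad p\log K+T\log b\ge1,\qquad\sum_{n=T}^{T'-1}\frac{4\delta_*}{(n+1)\delta_0K}\ge K .
\end{equation}
Finally fix $\omega\le\omega_0$ so small that $\omega T'\delta_0K\le1$ and Step 1 applies to $T'$ steps. Decreasing $\omega$ does not affect $p$.

{\it For a run from an $\omega$-site, $\mathcal A$ implies that $h_n\ge Kh_0$ for some $n\le T'$.}

Suppose not. Then $s_n\le n\delta_0Kh_0$ and $\omega s_n\le h_0$ for $n\le T'$. On $\mathcal A$ we have
\[
m_T\ge\frac{\delta_*\max_{k<T}h_k^2}{T\delta_0\max_{k<T}h_k}\ge\frac{2h_0}b .
\]
If $T\le n<T'$ and $m_n\ge2h_0/b$, then \eqref{mean} gives $h_n\ge m_n+2h_0$, and so
\[
m_{n+1}-m_n=\frac{\ell_n(h_n-m_n)}{s_{n+1}}\ge\frac{4\delta_*h_0}{(n+1)\delta_0K}.
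\]
By induction and \eqref{K}, $m_{T'}>Kh_0$. This is impossible, since $m_{T'}$ is an average of numbers smaller than $Kh_0$.

A {\it round} from an $\omega$-site ends at time $\tau=T$ if $\mathcal A$ fails, and otherwise at the first $\tau$ with $h_\tau\ge Kh_0$. Since $K>\Gamma^T$, this is a stopping time with $T\le\tau\le T'$. Put $C=2\delta_0KT'$. By \eqref{dec}, \eqref{ratio} and \eqref{K},
\begin{equation}\label{round}
\begin{gathered}
b^Th_0\le h_\tau\le\Gamma Kh_0,\qquad\|x_\tau-x_0\|\le Ch_0,\\
\mathbb E\,h_\tau\ge2h_0,\qquad\mathbb E\log(h_\tau/h_0)\ge1 .
\end{gathered}
\end{equation}

\medskip
{\bf Step 5: A definite decrease of $f$.} For $\rho>0$, let $W$ be the closed set of points $x$ such that $B(x,\rho)\subset S$ and
\[
\nabla^2f(y)(v,v)\le-\lambda,\qquad\|\nabla^2f(y)-\nabla^2f(y')\|\le\omega\qquad(y,y'\in B(x,\rho)).
\]
{\it There is $\Delta>0$ such that, from every non-critical $x_0\in W$, we have $\inf_nf(x_n)\le f(x_0)-\Delta$ with probability at least $1/2$.}

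Put $\gamma_*=\min\{\omega,\ \omega\rho/2,\ \rho/(4C\Gamma K)\}$ and $\Delta=a\delta_*\gamma_*^2$. By \eqref{dec}, it suffices to reach a point of $S$ with $h\ge\gamma_*$, so assume $h_0<\gamma_*$. Every point of $B(x_0,\rho/2)$ with $0<h<\gamma_*$ is an $\omega$-site. Starting from $w_0=x_0$, perform successive rounds, with endpoints $w_1,w_2,\ldots$. Stop at the first index $\nu$ with $h(w_\nu)\ge\gamma_*$ or $\|w_\nu-x_0\|\ge\rho/2$.

We always have $h(w_{j\wedge\nu})\le\Gamma K\gamma_*$. By the strong Markov property and the last two inequalities in \eqref{round},
\[
\mathbb E(j\wedge\nu)\le\log\frac{\Gamma K\gamma_*}{h_0},\qquad
\mathbb E\sum_{i<j\wedge\nu}h(w_i)\le\mathbb E\,h(w_{j\wedge\nu})\le\Gamma K\gamma_* .
\]
Letting $j\to\infty$, we see that $\nu<\infty$ almost surely and $\mathbb E\|w_\nu-x_0\|\le C\Gamma K\gamma_*\le\rho/4$. By Markov's inequality, with probability at least $1/2$ we have $w_\nu\in B(x_0,\rho/2)$, and then $h(w_\nu)\ge\gamma_*$.

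\medskip
{\bf Step 6: Conclusion.} We return to the sequence in the theorem, and show that almost surely it visits $W$ only finitely often. Let $\mathcal F_n$ be generated by the first $n$ inputs, and put
\[
\mathcal E_n=\{f(x_n)-\inf_kf(x_k)\ge\Delta\}.
\]
These events decrease with $n$. By Step 5, $\mathbb P(\mathcal E_m\mid\mathcal F_n)\ge1/2$ on $\{x_n\in W\}$ whenever $m\le n$. By L\'evy's zero-one law, almost surely on the event of infinitely many visits, every $\mathcal E_m$ occurs. This forces $f(x_n)\to-\infty$, which is incompatible with infinitely many visits to the bounded set $W$.

Now let $S$ have integer radius, let $v$ range over a countable dense subset of the unit ball, and let $\lambda,\rho$ be positive rationals. Almost surely, each of the resulting countably many sets $W$ is visited only finitely often.

If 4) or the inequality in 5) fails, there is a bounded subsequence along which the Hessian is at most a negative constant in one fixed direction. In case 4) we may take this subsequence strongly convergent. Since the Hessian is bounded on bounded sets, there are $S,v,\lambda$ in our list with $B(x_{n_j},1)\subset S$ and $\nabla^2f(x_{n_j})(v,v)\le-2\lambda$ for all $j$. They determine $\omega$. For a small rational $\rho$ and all large $j$, the oscillation of $\nabla^2f$ on $B(x_{n_j},\rho)$ is at most $\min\{\omega,\lambda\}$. This follows from continuity at the limit in case 4), and from uniform continuity in case 5). So $x_{n_j}\in W$ for all large $j$, and the failure is contained in a null event.

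The last assertion of 5) follows from this and 1), since weakly convergent sequences are bounded.
\end{proof}

{\bf Remarks:}

1) The unperturbed method can fail on $\R^3$. Let
\[
f(s,t,w)=\tfrac12s^2(1+t+w)-w^2 .
\]
For small $c$, the point $(0,c,0)$ is a saddle point with Hessian $\mathrm{diag}(1+c,0,-2)$. We take $r=1$ and construct a smooth admissible $L$ such that Local Backtracking GD converges to one of these points for an open set of $(\alpha,\beta,\delta_0,x_0)$. This $L$ is allowed by the definition in \cite{T2}, though it is not the particular supremum used in the proof there. The mechanism is a sliding mode, as in control theory \cite{Ut}.

Put $\tau=2(t-c)/s^2$ and $\zeta=2w/s^2$. A step with rate $\delta$ gives
\[
s'=\kappa s,\qquad\tau'=\frac{\tau-\delta}{\kappa^2},\qquad\zeta'=\frac{(1+2\delta)\zeta-\delta}{\kappa^2},
\]
where $\kappa=1-\delta(1+c+s^2(\tau+\zeta)/2)$. In the limiting case $s=c=0$, with $A=\delta(2-\delta)/(1-\delta)^2$, this reads
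\[
\tau'=\tau+A\Big(\tau-\frac1{2-\delta}\Big),\qquad
\zeta'=\zeta+\frac{4-\delta}{2-\delta}A\Big(\zeta-\frac1{4-\delta}\Big).
\]
Consider two small rates $\delta_+=d$ and $\delta_-=d/2$. Let $P(\tau)$ and $Q(\zeta)$ be the affine functions equal to $\pm1$ at $1/(2-\delta_\pm)$ and at $1/(4-\delta_\pm)$ respectively. In the coordinates $U=2P-Q$, $V=2Q-3P$, the step with rate $\delta_\pm$ is
\[
U'=U-A(2U+2V+O(d)),\qquad V'=V+A(6U+5V\mp1+O(d)),
\]
uniformly on the box $|U|\le1/20$, $|V|\le1/40$. On this box $|6U+5V|\le17/40$. For small $d$, therefore, $|U'|\le1/20-A/20+O(dA)<1/20$. If also $\pm V\ge0$, then $-3A/2\le\pm V'\le1/40-A/2$. So the rate $\delta_\pm$ maps the closed half-box $\pm V\ge0$ into the interior of the box. Fix such a $d$ and these coordinates. By compactness, the same inclusions hold for all small $s,c$ and all rates close to $\delta_\pm$.

Write $V=k_1\tau+k_2\zeta+k_3$, where $k_1\ne0$. Near the origin define
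\[
L(s,t,w)=\frac1{2d}-(2k_1t+2k_2w+k_3s^2).
\]
We may assume that $1/(2d)$ exceeds the Lipschitz constant of $\nabla f$ on $B(0,2)$, so $L$ extends to a smooth admissible function on $\R^3$. For $(\alpha,\beta,\delta_0)$ near $(1/2,1/2,d)$, define the small number $c$ by $\alpha/\delta_0=1/(2d)-2k_1c$. Then $\alpha/\delta_0-L=s^2V$. Hence near the origin the method selects $\delta_0$ when $V>0$, and $\beta\delta_0$ otherwise.

If initially $s>0$ is small and $(U,V)$ is inside the box, then $(U,V)$ stays there and $s$ decreases geometrically. The iterates converge to $(0,c,0)$. At this point $\alpha/L=\delta_0$. This is the coincidence excluded in \cite{T2} by genericity, which is not possible for this line of saddle points.

\medskip
2) Separability is needed only for measurability and for the support of the noise. On an arbitrary Banach space, choose $u$ continuous on $X^*\setminus\{0\}$ by a partition of unity, and let the support of $\xi$ be the unit ball of a closed separable subspace $Y$. All runs from $x_0$ then lie in one closed separable subspace, and Steps 1 to 6 apply to directions $v\in Y$. If $f$ has countably many generalised saddle points, as in part 4 of the theorem in \cite{T2}, we can choose $Y$ to contain a negative direction for each. Then our part 4 holds as stated, and the inequality in part 5 holds for all $v\in Y$.

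\medskip
3) For each class of examples in \cite{T2} (finite dimensional, quadratic, convex, or $(S)_+$), the conclusion about weak cluster points needs no extra assumption. Quadratic functions are covered by part 5, and convex functions have no generalised saddle points. In the other two cases weak cluster points are strong ones, so part 4 applies.

\medskip
4) Since \eqref{dec} holds for every value of the inputs, the usual consequences of Armijo's condition survive the perturbation. For example, if $\{x_n\}$ is bounded and $\|\nabla f\|^2\ge c(f-\inf f)$ along it for some $c>0$, then $f(x_n)-\inf f$ decreases geometrically.

\medskip
5) Some questions remain. We do not know whether the subdivision into $N$ substeps is needed in (B), whether $a>1/2$ is needed in the Armijo test, or whether uniform continuity is needed in part 5. The use of an ultrapower gives no explicit bound on escape times. Finally, part 3 of the theorem in \cite{T2} is stated for unbounded sequences under Condition C alone. Its proof takes the complement of a component in $\mathcal C$ to be weakly closed, which need not be the case, and we claim only the cases in our part 3.

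\end{document}
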